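\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\HT}{HT}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\Sel}{Select}
\DeclareMathOperator{\rank}{rank}

\title{\bf Transfer Learning for Network Convolutional Regression\\
on Arbitrary Networks: Spectral Rates and Minimax Lower Bounds}
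\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning lets a small target network borrow strength from related source networks. In
high-dimensional network convolutional regression (NCR), the existing guarantee covers
Erd\H{o}s--R\'enyi graphs in a window of densities and has no matching lower bound. We give an
estimator and an error bound that hold for every collection of networks. The bound is determined
by the singular values of the adjacency matrices, and the estimator needs neither the sparsity
nor the $\ell_1$ size of the contrasts. We also prove a lower bound for every collection of
networks. With a bounded number of sources, and for errors below the noise level, the two bounds
match up to a logarithmic inflation of these two parameters. They match up to constants for
Erd\H{o}s--R\'enyi graphs, stochastic block models and graphon models, from constant average
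degree to constant density and with any number of sources. The rate is then that of independent
samples, so the density-dependent terms of the earlier bound are unnecessary. The bounds also
match up to constants for a family of hub networks, where the minimax rate is slower and has new
exponents.
\end{abstract}

\section{Introduction}

Transfer learning uses data from related source domains to improve estimation in a target domain
where observations are few. In high-dimensional regression, the usual assumption is that the
target coefficient has $s$ nonzero entries and that each source coefficient lies within $\ell_1$
distance $h$ of it.

For independent observations the problem is well understood. Following \citet{bastani},
\citet{li} showed that with $d$ features, $n_0$ target observations and $n$ observations in
total, the minimax squared error is of order
\begin{equation}\label{eq:iid}
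\frac{s\log d}{n}+\Big(\frac{s\log d}{n_0}\wedge h\sqrt{\frac{\log d}{n_0}}\wedge h^2\Big).
\end{equation}
Later work treats generalized linear models \citep{tian}, covariate shift \citep{he}, multiple
outputs \citep{lim} and the cost of adaptation \citep{chakraborty}.

For networked observations, \citet{chen} studied transfer for node classification. The work
closest to ours is \citet{wang}, who introduced the network convolutional regression (NCR) model,
in which a response depends on the features of a node and of its neighbors. They assume that
network $k$ is an Erd\H{o}s--R\'enyi (ER) graph on $n_k$ nodes whose edge probability satisfies
$n_kp_k\gg\log n_k\vee s\log^2d$ and $p_k\log d\to0$. Under further conditions, including
$h^2\log d\ll p_0\log(1/p_0)$, their main theorem bounds the squared error of a two-step lasso by
a multiple of
\begin{equation}\label{eq:old}
s\lambda_\gamma^2+(h^2\wedge\lambda_\gamma h)+\Big(h^2\wedge h\sqrt{\frac{\log d}{n_0}}\Big),
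\end{equation}
where
\[
\lambda_\gamma\asymp\sqrt{\frac{\log d}{n}}+\frac hn
\max\Big\{\sqrt{\log d\,\textstyle\sum_k(n_k+n_k^2p_k^2)},\ \log d\,\max_kn_kp_k\Big\}.
\]
Three questions remain. (1) Network structure: communities, unequal degrees, bounded average
degree and constant density are all excluded. \citet{wang} list block models, graphons,
higher-order convolutions and multilayer networks as open directions. (2) Network density: for a
fixed number of networks of equal size and density $p$, the bound \eqref{eq:old} is at least of
order $h^2p\log d$, however large $n$ is. It is not clear whether this cost is real.
(3) Optimality: there is no lower bound that says how the networks affect the attainable error.

{\bf Our contributions.} We address these questions with a new estimator, Spectral Trans-NCR.
(1) An error bound for arbitrary networks: Theorem~\ref{thm:main} makes no assumption on the
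networks, the number of sources or $h$. It also covers higher-order and multilayer convolutions.
(2) A lower bound for arbitrary networks: for the NCR model with a bounded number of sources,
Theorem~\ref{thm:lower} shows that our bound, when below the noise level, is optimal up to a
logarithmic inflation of $s$ and $h^2$. (3) Minimax rates up to constants: on a broad class of
random graphs the rate is \eqref{eq:iid} with sharpened logarithms, and density has no cost
(Theorem~\ref{thm:random}). On hub networks with Zipf exponent $\alpha>1$, the term $s\log d/n$
becomes $(s\log d)^\alpha/n$ and the exponent of $h$ changes (Theorem~\ref{thm:hub}). We also
show that unknown edge probabilities require a restriction on the network coefficient that the
conditions for \eqref{eq:old} do not supply (Remark~\ref{rem:density}).

Section 2 defines the model and the spectral quantities. Section 3 gives the algorithm, Section 4
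the theorems, and Section 5 the remaining gaps. The proofs are in the Supplementary Material that
follows.

\section{Model and Notations}

\subsection{Basic Notations}

For a matrix $M$, we write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the operator, Frobenius and
nuclear norms. The vector $\HT_j(v)$ keeps $j$ entries of $v$ that are largest in absolute value
and sets the others to zero. Put $\tail_j(v)=\|v-\HT_j(v)\|_2$. This is the distance from $v$ to
the $j$-sparse vectors, so it is $1$-Lipschitz, and $\tail_j(v)\le\|v\|_1/\sqrt j$. The parameter
has dimension $D$, and
\[
m_j=j\log(eD/j),\qquad 1\le j\le D.
\]
The sequence $m_j$ increases and $m_j/j$ decreases. We use $\inf\emptyset=\infty$. The letters
$c$ and $C$ denote positive constants that may change from line to line. They depend only on the
number $L$ of filters below and on the constants in the conditions in force.

\subsection{Network Convolutional Regression Model}

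Domain $k=0$ is the target and domains $1,\dots,K$ are the sources. Domain $k$ has $n_k$ nodes,
covariates $\bX_k\in\R^{n_k\times d}$ and responses $\by_k\in\R^{n_k}$, and $n=\sum_{k=0}^Kn_k$.
Given known matrices $B_{k0},\dots,B_{k,L-1}\in\R^{n_k\times n_k}$, called filters, we assume
\begin{equation}\label{eq:model}
\by_k=\sum_{l=0}^{L-1}B_{kl}\bX_k\beta_{lk}+\epsilon_k=\bZ_k\gamma_k+\epsilon_k .
\end{equation}
Here $\gamma_k\in\R^D$ stacks the vectors $\beta_{lk}$, and $D=Ld$. The filters may be powers of
an adjacency matrix or the layers of a multilayer network. They are deterministic except in
Section~\ref{sec:random}.

The NCR model is the case $L=2$, $B_{k0}=A_k^*$, $B_{k1}=I$, where
$A_k^*=A_k/\sqrt{(n_k-1)p_k}$ is the normalized adjacency matrix of a graph without self-loops.
Whenever we refer to the NCR model, we use only
\begin{equation}\label{eq:ncr}
\tr A_k^*=0,\qquad \|A_k^*\|_F^2\le2n_k .
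\end{equation}
Every nonempty graph without self-loops satisfies \eqref{eq:ncr} when $p_k$ is its edge density.

To measure the information in domain $k$ at accuracy $t\ge0$, define
\[
\Omega_k(t)=\sigma^2I+t^2\sum_lB_{kl}B_{kl}^\top,\qquad
G_k(t)=\big(\tr\{B_{kl}^\top\Omega_k(t)^{-1}B_{kl'}\}\big)_{l,l'},\qquad
g_k(t)=\lambda_{\min}\{G_k(t)\},
\]
where $\sigma>0$ is the noise level. The function $g_k$ is continuous and nonincreasing, and
$t^2g_k(t)$ is nondecreasing, because $\Omega_k(t)^{-1}$ and $t^2\Omega_k(t)^{-1}$ have these
properties in the semidefinite order. The \emph{radius} of domain $k$ at complexity $m>0$ is
\[
r_k(m)=\inf\{\rho>0:\rho^2g_k(\rho)\ge m\}.
\]
In the NCR model, let $\varsigma_{k1}\ge\varsigma_{k2}\ge\cdots$ be the singular values of
$A_k^*$, and put
\[
\cN_k(t)=\sum_i\frac{t^2\varsigma_{ki}^2}{\sigma^2+t^2\varsigma_{ki}^2},\qquad
\Phi_k(t)=\sum_i\log\Big(1+\frac{t^2\varsigma_{ki}^2}{\sigma^2}\Big).
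\]

\begin{proposition}\label{prop:spec}
In the NCR model, $\cN_k(t)/160\le t^2g_k(t)\le\cN_k(t)$ for $0\le t\le\sigma$.
\end{proposition}

\noindent
Thus, below the noise level, $r_k(m)$ is the accuracy at which the effective dimension $\cN_k$ of
the adjacency matrix reaches order $m$.

\section{Transfer Learning Algorithms}

\subsection{Transfer Learning Setup}

As in the main theorem of \citet{wang}, the transferable sources are known; we label them
$1,\dots,K$. With contrasts $\delta_k=\gamma_k-\gamma_0$, the parameter space is
\[
\Theta(s,h,\tau)=\Big\{(\gamma_0,\dots,\gamma_K):\ \|\gamma_0\|_0\le s,\
\max_k\|\delta_k\|_1\le h,\ \max_k\|\delta_k\|_2\le\tau\Big\},
\]
where $1\le s\le D/2$ and $\tau\in[0,\infty]$. The algorithm is given $\tau$, but not $s$ or $h$.
The choice $\tau=\infty$ is always allowed, and for $\tau\ge h$ the last constraint is void. A
finite $\tau$ lets the algorithm pool the sources, with radius
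\[
r_{\rm pool}(m)=\inf\Big\{\rho>0:\rho^2\sum_{k=1}^Kg_k(\rho\vee\tau)\ge m\Big\}.
\]
We set $r_{\rm pool}=\infty$ if $\tau=\infty$, and
$R(m)=\min\{r_0(m),\dots,r_K(m),r_{\rm pool}(m)\}$.

\subsection{Transfer Learning Algorithm with Spectral Weights}

Large singular values of a filter let a few directions dominate the least squares criterion, so we
weight them down. This creates a second difficulty. After weighting, each network mixes the $L$
blocks of the coefficient in its own way, and pooling can amplify the contrasts. We undo the
mixing within each domain.

For a set $\cS$ of domains and $t>0$, let $g=\sum_{k\in\cS}g_k(t)$, assumed positive. Put
$H_k=g_k(t)G_k(t)^{-1}$, with $H_k=0$ if $g_k(t)=0$. The \emph{score} is
\begin{equation}\label{eq:score}
F(\gamma)=\frac1g\sum_{k\in\cS}(H_k\otimes I_d)\,\bZ_k^\top\Omega_k(t)^{-1}(\by_k-\bZ_k\gamma).
\end{equation}
If the rows of $\bX_k$ are independent and centered with covariance $\Sigma_X$, then
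$\E\,\bZ_k^\top\Omega_k(t)^{-1}\bZ_k=G_k(t)\otimes\Sigma_X$. For centered noise independent of
the covariates, it follows that
\begin{equation}\label{eq:mean}
\E F(\gamma)=\Gamma(\bar\gamma-\gamma),\qquad \Gamma=I_L\otimes\Sigma_X,\qquad
\bar\gamma=\sum_{k\in\cS}\frac{g_k(t)}{g}\gamma_k .
\end{equation}
Whatever the networks are, $\bar\gamma$ is a convex combination of the $\gamma_k$. Hence
$\|\bar\gamma-\gamma_0\|_1\le h$.

Let $c_1$ and $c_2$ be lower and upper bounds on the eigenvalues of $\Sigma_X$, and let
$\kappa=c_2/c_1$. The algorithm uses three routines. The first two depend on a score $F$, an
accuracy $\rho$ and a level $j$.

{\bf Fitting from an offset.} Let $q=\min\{\lceil16\kappa^2\rceil j,D\}$. Given $w\in\R^D$, start
from $v^0=0$ and iterate $v^{i+1}=\HT_q\{v^i+F(w+v^i)/c_2\}$. Return $\Fit(w)=w+v^{i_*}$, where
$i_*=\lceil2\kappa\log\{1+\|F(w)\|_2/(c_1\rho)\}\rceil$.

{\bf Selecting an offset.} Given a finite set $\cW$, the candidates are $\Fit(w)$, $w\in\cW$.
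The routine $\Sel(\cW)$ returns a candidate $x$ that minimizes
\[
\phi(x)=\max_{x'\ne x}\ \langle F(x),x'-x\rangle/\|x'-x\|_2,
\]
where $x'$ runs over the candidates. If they all coincide, it returns their common value.

{\bf Selecting a level.} Given finitely many vectors $x_j$ and nondecreasing thresholds
$\lambda_j\ge0$, Lepski's rule returns the first $x_j$ with $\|x_j-x_i\|_2\le4\lambda_i$ for all
$i>j$.

\begin{algorithm}[h]
\caption{Spectral Trans-NCR}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: Data and filters of domains $0,\dots,K$; the numbers
$\sigma,c_1,c_2,\tau$; the constant $a$ of Theorem~\ref{thm:rsc}.
\STATE \underline{Step 1.} \textbf{(Transferring Step)} For $1\le j\le D$, let $\rho_j$ be the
minimum of $r_1(am_j),\dots,r_K(am_j)$ and $r_{\rm pool}(am_j)$. Skip $j$ if $\rho_j=\infty$. If
a source $k$ attains the minimum, take $\cS=\{k\}$ and $t=\rho_j$. Otherwise take
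$\cS=\{1,\dots,K\}$ and $t=\rho_j\vee\tau$. Compute $\hat w_j=\Fit(0)$ at level $j$ and accuracy
$\rho_j$. Let $\hat\gamma^{(0)}$ be Lepski's choice among the $\hat w_j$ with thresholds
$10\kappa\rho_j$, or $0$ if there are none.
\STATE \underline{Step 2.} \textbf{(Debiasing Step)} Let $\cW$ consist of $0$ and all the
$\hat w_i$. For each $1\le j\le D$ with $\eta_j=r_0(am_j)<\infty$, take $\cS=\{0\}$ and
$t=\eta_j$. Compute $\hat\gamma^{(j)}=\Sel(\cW)$ at level $j$ and accuracy $\eta_j$.
\STATE \textbf{Output}: Lepski's choice $\hat\gamma_0$ among
$\hat\gamma^{(0)},\hat\gamma^{(1)},\dots$ with thresholds $40\kappa^2\eta_j$, where $\eta_0=0$.
\end{algorithmic}
\end{algorithm}

The radii are roots of monotone scalar equations, and Algorithm~\ref{alg} makes $O(D^2)$ calls to
$\Fit$. The order of transferring and debiasing comes from \citet{bastani} and \citet{li}.
Spectral preconditioning has been used for other purposes by \citet{jia}, \citet{lava} and
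\citet{cevid}. The routine $\Fit$ is iterative hard thresholding \citep{blumensath} with the
enlarged support of \citet{jain}. The selection rules follow the ideas of \citet{yatracos} and
\citet{lepski}. What we add is the score \eqref{eq:score}, with weights tied to the accuracy
sought at each level.

\section{Theoretical Analysis}

\subsection{Technical Conditions}

\begin{itemize}
\item[(C1)] \textbf{(Sub-Gaussian Features)} The rows $X_{ki}$ of $\bX_0,\dots,\bX_K$ are
independent and centered, with common covariance $\Sigma_X$ whose eigenvalues lie in
$[c_1,c_2]\subset(0,\infty)$. For a constant $\nu$ and all $u$,
$\E\exp(u^\top X_{ki})\le\exp(\nu^2\|u\|_2^2/2)$.
\item[(C2)] \textbf{(Sub-Gaussian Noise)} The $\epsilon_{ki}$ are independent of each other and
of the covariates, and $\E\exp(\lambda\epsilon_{ki})\le\exp(\lambda^2\sigma^2/2)$ for all
$\lambda\in\R$.
\end{itemize}
These correspond to the first two conditions of \citet{wang}. No condition on the networks is
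needed for the next result, which takes the place of restricted strong convexity.

\begin{theorem}[Restricted Approximation of the Score]\label{thm:rsc}
Under (C1) and (C2) there is a constant $a\ge1$ with the following property. Let $j$, $\cS$ and
$t\ge\rho>0$ satisfy $\rho^2g\ge am_j$ and $\max_{k\in\cS}\|\gamma_k-\bar\gamma\|_2\le6t$. Let
$\cW$ be a fixed set of at most $D+1$ vectors, and put
\[
\cV=\big\{z+\lambda(w-w'):\ \|z\|_0\le2q,\ \lambda\in\R,\ w,w'\in\cW\cup\{\bar\gamma\}\big\}.
\]
Then, with probability at least $1-e^{-3m_j}$,
\begin{equation}\label{eq:rsc}
|\langle u,F(\bar\gamma+v)+\Gamma v\rangle|\le\frac{c_1}{8}\|u\|_2(\rho+\|v\|_2)
\qquad\text{for all }u,v\in\cV .
\end{equation}
\end{theorem}

\noindent
For a different dependent design, \citet{kr} obtain restricted eigenvalues from a stable rank
condition. Here the weights make such a condition unnecessary.

\subsection{Theoretical Properties on Arbitrary Networks}

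Our main result is the following.

\begin{theorem}[Estimation Error for Spectral Trans-NCR]\label{thm:main}
Assume (C1) and (C2). For arbitrary filters and every parameter in $\Theta(s,h,\tau)$, with
probability at least $1-D^{-2}$,
\[
\|\hat\gamma_0-\gamma_0\|_2\le C\,U(s,h),\qquad
U(s,h)=R(2am_s)+\max_{1\le j\le s}\Big\{r_0(am_j)\wedge\frac{h}{\sqrt j}\Big\}.
\]
\end{theorem}

\noindent
The first term is the cost of learning a sparse vector that all domains share. The second is the
cost of the contrasts, and it depends only on the target network. Since $U(s,h)\le2r_0(2am_s)$,
the guarantee is never worse in order than the one for the target alone. Since
$U(s,h)\le R(2am_s)+h$, it remains useful even if the target network has no edges.

For the lower bound, consider the NCR model and define
\[
\underline r_{\cS}(m)=\max\Big\{\rho\in[0,\sigma]:\sum_{k\in\cS}\Phi_k(\rho)\le m\Big\},
\]
\[
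\underline U(s,h)=\underline r_{\{0,\dots,K\}}(m_s/8)\ \vee\
\max_{1\le j\le s}\Big\{\underline r_{\{0\}}(m_j/8)\wedge\frac h{\sqrt j}\Big\}.
\]

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Fix any networks satisfying \eqref{eq:ncr}. Let $X_{ki}\sim N(0,I_d)$,
$\epsilon_{ki}\sim N(0,\sigma^2)$ and $\tau\ge\sigma$.
\begin{itemize}
\item[(i)] If $d\ge1024s$, then
\[
\inf_{\hat\gamma}\ \sup_{\Theta(s,h,\tau)}
\Pp\big\{\|\hat\gamma-\gamma_0\|_2\ge\underline U(s,h)/2\big\}\ge\frac12 .
\]
\item[(ii)] Let $\ell=\lceil C(K+1)\log(e+\max_k\|A_k^*\|^2)\rceil$ with $C$ large enough. If
$d\ge1024\ell^2s$, then
\[
\underline U(\ell s,\sqrt\ell\,h)\ge\{U(s,h)\wedge\sigma\}/2 .
\]
\end{itemize}
\end{theorem}

\noindent
For bounded $K$, \eqref{eq:ncr} gives $\ell=O(\log n)$ on every collection of networks. So when
$U(s,h)\le\sigma$, no estimator can beat the order $U(s,h)$ over the class in which $s$ and $h^2$
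are multiplied by $\ell$. In the next two subsections the bounds match with no inflation.

\subsection{Minimax Rates on Random Networks}\label{sec:random}

Now let the adjacency matrices be random and independent of the covariates and the noise. Write
$P_k=\E A_k$ and $\mu_k=\sum_{i,i'}P_{k,ii'}>0$. Put $p_k=\mu_k/\{n_k(n_k-1)\}$ and
$\bar n_k=n_k\wedge\mu_k$. Then $\mu_k/n_k$ is the expected average degree, and
$A_k^*=A_k\sqrt{n_k/\mu_k}$.
\begin{itemize}
\item[(C3)] \textbf{(Independent Edges)} Each $A_k$ is a binary matrix with zero diagonal. Either
its off-diagonal entries are independent, or it is symmetric with independent entries above the
diagonal. For a constant $C_0\ge1$, there is a node set $V_k$ such that the $V_k\times V_k$
submatrix of $P_k$ has row and column sums at most $C_0(1\vee\mu_k/n_k)$, and
$\sum_{i,i'\in V_k}P_{k,ii'}(1-P_{k,ii'})\ge\mu_k/C_0$.
\end{itemize}
Condition (C3) holds, with $V_k$ the set of all nodes, if every edge probability is at most
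$C_0p_k\wedge(1-1/C_0)$. This covers ER graphs. Given the latent variables, it also covers block
models and graphon models with such probabilities. Nodes outside $V_k$ may have arbitrarily large
degrees. Define
\begin{equation}\label{eq:psi}
\psi^2=\frac{\sigma^2m_s}{n}+\max_{1\le j\le s}\Big\{\frac{\sigma^2m_j}{n_0}\wedge\frac{h^2}{j}\Big\}
\le\frac{\sigma^2m_s}{n}+\Big(\frac{\sigma^2m_s}{n_0}\wedge
\sigma h\sqrt{\frac{\log(eD)}{n_0}}\wedge h^2\Big).
\end{equation}

\begin{theorem}[Minimax Rate on Random Networks]\label{thm:random}
Assume the NCR model, (C1)--(C3), and a parameter in $\Theta(s,h,\tau)$. Each bound below holds
with probability at least $1-2D^{-2}-C\sum_ke^{-c\bar n_k}$.
\begin{itemize}
\item[(i)] If $\mu_k\ge n_k$ for all $k$, $\tau=\sigma$ and $\psi\le c\sigma$, then
$\|\hat\gamma_0-\gamma_0\|_2\le C\psi$, for any $K$.
\item[(ii)] If $\bar n_k\ge Cm_s$ for all $k$ and $\tau=\infty$, then
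$\|\hat\gamma_0-\gamma_0\|_2\le C\sqrt{K+1}\,\psi$.
\item[(iii)] Both bounds persist when the algorithm normalizes $A_k$ by its observed density
$\hat p_k$ in place of $p_k$, provided that
\begin{equation}\label{eq:beta}
\|\beta_{00}\|_2^2\sum_{k=0}^K\frac1{(n_k-1)p_k}\le c\sigma^2 .
\end{equation}
\end{itemize}
Conversely, $\underline U(s,h)\ge c(\psi\wedge\sigma)$ for all networks satisfying
\eqref{eq:ncr}.
\end{theorem}

\noindent
To compare with \citet{wang}, take $\sigma$ constant. Their conditions force $h\to0$, $p_k\to0$
and $n_kp_k\to\infty$, and they imply the hypotheses of (i). The bound $\psi^2$ is never of larger
order than \eqref{eq:old}, and all terms involving $p_k$ have disappeared. Part (i) extends the
range of ER densities to $1/(n_k-1)\le p_k\le1-c$ and allows $n_0\ll s\log d$. Part (ii) allows
the average degree to tend to zero, because order $s\log d$ edges per network suffice.

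\begin{remark}[Unknown densities]\label{rem:density}
In place of \eqref{eq:beta}, \citet{wang} assume
$\|\beta_{0k}\|_1^2\lesssim n/\sum_k(1+n_kp_k^2)$. That condition is not sufficient for
\eqref{eq:old} when the $p_k$ are unknown. Take directed ER graphs with $p_k\le1/2$ and
$\sum_k\mu_k\ge1$. Let $\beta_{1k}=0$ and $\beta_{0k}=(b,0,\dots,0)^\top$ for all $k$. Compare
$(p_k,b)$ with $((1+\varepsilon)p_k,\sqrt{1+\varepsilon}\,b)$, where
$\varepsilon^2=1/(4\sum_k\mu_k)$. Given the graphs, the data have the same law in both cases. The
Kullback--Leibler divergence between the graph laws is at most $2\varepsilon^2\sum_k\mu_k=1/2$,
so the total variation distance is at most $1/2$. The two coefficients differ by at least
$b\varepsilon/3$. In one of the two cases, therefore, any estimator errs by at least
$b\varepsilon/6$ with probability at least $1/4$.

Now let $K=1$, $n_0=n_1$, $d=n^2$, $p_k=n^{-1/2}$ and $b\asymp\sqrt n$. All conditions of their
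theorem hold with $s=1$ and $h=0$, and \eqref{eq:old} is of order $\log n/n$. The argument above
gives a squared error of order at least $n^{-1/2}$.
\end{remark}

\begin{remark}[Higher-order and multilayer convolutions]
For a unit vector $\theta\in\R^L$ and $B=\sum_l\theta_lB_{kl}$, H\"older's inequality gives
$\|B\|_*^2\le\tr\{\Omega_k(t)\}\,\theta^\top G_k(t)\theta$. Suppose that deterministic filters
satisfy $\|B_{kl}\|_F^2\le2n_k$ and $\|B\|_*\ge cn_k$ for all such $\theta$. Then
$g_k(t)\ge cn_k/\sigma^2$ for $t\le\sigma$. This is all that the proof of part (i) uses, so its
conclusion holds for these filters too.
\end{remark}

\subsection{Minimax Rates on Hub Networks}

Suppose that each node follows exactly one other node. Then $A_k^*=A_k$, the matrix $A_k^\top A_k$
is diagonal, and $\varsigma_{ki}^2$ is the $i$th largest number of followers. Zipf's law with
exponent $\alpha>1$ gives, for a constant $C_0\ge1$,
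\begin{equation}\label{eq:zipf}
\varsigma_{ki}^2\le C_0n_ki^{-\alpha}\ \text{ for all }i,\qquad
\varsigma_{ki}^2\ge n_ki^{-\alpha}/C_0\ \text{ for }i\le n_k^{1/\alpha}/C_0 .
\end{equation}

\begin{theorem}[Minimax Rate on Hub Networks]\label{thm:hub}
Consider the NCR model with any networks satisfying \eqref{eq:zipf}, and let constants depend also
on $\alpha$ and $K$. Put
\[
\psi_\alpha^2=\frac{\sigma^2m_s^\alpha}{n}
+\max_{1\le j\le s}\Big\{\frac{\sigma^2m_j^\alpha}{n_0}\wedge\frac{h^2}j\Big\}.
\]
If $\psi_\alpha\le c\sigma$, then $U(s,h)\le C\psi_\alpha$ and
$\underline U(s,h)\ge c\psi_\alpha$.
\end{theorem}

\noindent
For $\sigma=1$ and $s\le\sqrt d$, the minimax squared error is therefore of order
\[
\frac{(s\log d)^\alpha}{n}+\bigg[\frac{(s\log d)^\alpha}{n_0}\wedge
h^{\frac{2\alpha}{\alpha+1}}\Big\{\frac{(\log d)^\alpha}{n_0}\Big\}^{\frac1{\alpha+1}}
\wedge h^2\bigg].
\]
The follower networks have average degree one, as does an ER graph with $p_k=1/(n_k-1)$. Yet the
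two minimax rates differ by as much as $(s\log d)^{\alpha-1}$. Density alone therefore cannot
describe the difficulty of the problem.

\section{Concluding Remarks}

We have bounded the error of transfer learning under the NCR model, from above and from below, in
terms of the spectra of the networks. Three questions are left open. First, on arbitrary networks
the bounds match only up to the factor $\ell$. Its logarithm comes from the difference between
$\cN_k$ and $\Phi_k$, and we have not determined the rate up to constants for every spectrum.
Second, $\ell$ grows with $K$. With many sources, we have proved optimality only in the setting
of Theorem~\ref{thm:random}(i). Third, we assume a common covariance and a known set of
transferable sources. It would be useful to combine spectral weights with methods for covariate
shift and source detection.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
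\renewcommand{\thelemma}{S.\arabic{lemma}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Auxiliary lemmas}

We use four lemmas. Lemma~\ref{lem:hw} controls the fluctuation of the score.
Lemmas~\ref{lem:fit} and \ref{lem:lepski} are deterministic and describe the three routines.
Lemma~\ref{lem:graph} concerns random graphs. They are proved in Section~\ref{sec:aux}.

\begin{lemma}[Bilinear Hanson--Wright inequality]\label{lem:hw}
Let $(\xi_i,\xi_i')$ be independent pairs of real random variables, with arbitrary dependence
within a pair. Suppose that $\E e^{\lambda\xi_i}\vee\E e^{\lambda\xi_i'}\le e^{\lambda^2/2}$ for
all $\lambda$. For every square matrix $T$ and $x>0$,
\[
\Pp\big\{|\xi^\top T\xi'-\E\,\xi^\top T\xi'|>C(\sqrt x\,\|T\|_F+x\|T\|)\big\}\le4e^{-x}.
\]
\end{lemma}

\begin{lemma}[Fitting and selection]\label{lem:fit}
If \eqref{eq:rsc} holds, then
\begin{align*}
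\|\Fit(w)-\bar\gamma\|_2&\le2\rho+7\kappa\tail_j(\bar\gamma-w)\qquad\text{for all }w\in\cW,\\
\|\Sel(\cW)-\bar\gamma\|_2&\le\rho/3+4\kappa\min_{w\in\cW}\|\Fit(w)-\bar\gamma\|_2 .
\end{align*}
\end{lemma}

\begin{lemma}[Lepski's rule]\label{lem:lepski}
Let $j_0$ be one of the indices and let $b\ge0$. If $\|x_i-x\|_2\le\lambda_i+b$ for all
$i\ge j_0$, then Lepski's choice is within $6(\lambda_{j_0}\vee b)$ of $x$.
\end{lemma}

\begin{lemma}[Edge count and nuclear norm]\label{lem:graph}
Assume (C3) and let $E_k=\|A_k\|_F^2$. For $f=E_k$ or $f=\|A_k\|_*$, and all $u>0$,
\begin{equation}\label{eq:bern}
\Pp(|f-\E f|\ge u)\le2\exp[-\min\{u^2/(16\mu_k),u/4\}].
\end{equation}
With probability at least $1-4e^{-c\bar n_k}$, we have $\mu_k/2\le E_k\le2\mu_k$ and
$\|A_k\|_*\ge c\sqrt{\bar n_k\mu_k}$.
\end{lemma}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove a slightly stronger statement, which is needed for unknown densities. Let domain $k$ be
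generated by the coefficient $\tilde\gamma_k=\gamma_0+\delta_k+\zeta_k$, where
$\|\gamma_0\|_0\le s$, $\delta_0=0$ and
\begin{equation}\label{eq:pert}
\max_k\|\delta_k\|_1\le h,\qquad \max_{k\ge1}\|\delta_k+\zeta_k\|_2\le3\tau,\qquad
\sum_{k=0}^Kg_k(0)\|\zeta_k\|_2^2\le\log(eD).
\end{equation}
We show that the stated bound on $\|\hat\gamma_0-\gamma_0\|_2$ holds. The theorem is the case
$\zeta_k=0$. There are four steps.

{\bf Step 1: The event.} By continuity, every score used at level $j$ satisfies
$\rho^2g\ge am_j$. If $\cS=\{k\}$, then $\tilde\gamma_k=\bar\gamma$. For the pooled score,
$\|\tilde\gamma_k-\bar\gamma\|_2\le6\tau\le6t$. So Theorem~\ref{thm:rsc} applies in the
transferring step with $\cW=\{0\}$. It applies in the debiasing step conditionally on the sources,
which are independent of the target. All instances of \eqref{eq:rsc} thus hold outside an event of
probability at most $2D(eD)^{-3}\le D^{-2}$. We assume them from now on.

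For any of these scores, write $\bar\gamma=\gamma_0+\bar\delta+\bar\zeta$, with the weights in
\eqref{eq:mean}. Convexity and \eqref{eq:pert} give
\begin{equation}\label{eq:avg}
\|\bar\delta\|_1\le h,\qquad
\|\bar\zeta\|_2^2\le\frac1g\sum_{k\in\cS}g_k(0)\|\zeta_k\|_2^2\le\frac{\log(eD)}{g}\le\rho^2 .
\end{equation}

{\bf Step 2: Transferring.} Put $\rho_*=\rho_{2s}$. Bounds that involve $\rho_*$ are void if it
is infinite, so suppose for this step that it is finite. Let $j\ge2s$ with $\rho_j<\infty$, and
write $\bar\delta_j$ for the average contrast at that level. By \eqref{eq:avg},
$\tail_j(\bar\gamma)\le h/\sqrt s+\rho_j$. Lemma~\ref{lem:fit} yields
\begin{equation}\label{eq:pilot}
\|\hat w_j-\gamma_0-\bar\delta_j\|_2\le10\kappa\rho_j+7\kappa h/\sqrt s .
\end{equation}
In particular $\|\hat w_j-\gamma_0\|_2\le10\kappa\rho_j+8\kappa h$. By Lemma~\ref{lem:lepski},
\begin{equation}\label{eq:level0}
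\|\hat\gamma^{(0)}-\gamma_0\|_2\le60\kappa(\rho_*+h).
\end{equation}

{\bf Step 3: Debiasing.} For $j\ge1$, let $b_j=\min_{w\in\cW}\tail_j(\gamma_0-w)$. If
$\eta_j<\infty$, then $\|\zeta_0\|_2\le\eta_j$ by \eqref{eq:avg}. Lemma~\ref{lem:fit} gives
\begin{equation}\label{eq:levelj}
\|\hat\gamma^{(j)}-\gamma_0\|_2\le\eta_j+\eta_j/3+4\kappa\{2\eta_j+7\kappa(\eta_j+b_j)\}
\le40\kappa^2\eta_j+28\kappa^2b_j .
\end{equation}
The sequence $b_j$ is nonincreasing, and $b_s=0$ because $0\in\cW$. Taking $w=\hat w_{2s}$ and
using \eqref{eq:pilot}, we also have, for $1\le j\le s$,
\[
b_j\le\tail_j(\bar\delta_{2s})+10\kappa\rho_*+7\kappa h/\sqrt s\le C(\rho_*+h/\sqrt{j+1}).
\]

{\bf Step 4: Choice of level.} Apply Lemma~\ref{lem:lepski} to \eqref{eq:level0} and
\eqref{eq:levelj}, once for each $j_0\in\{0,\dots,s\}$ with $\eta_{j_0}<\infty$. This gives
\begin{equation}\label{eq:oracle}
\|\hat\gamma_0-\gamma_0\|_2\le
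C\min\Big[\eta_s,\ \rho_*+\min_{0\le j<s}\Big\{\eta_j+\frac h{\sqrt{j+1}}\Big\}\Big].
\end{equation}
Let $\Delta=\max_{1\le j\le s}(\eta_j\wedge h/\sqrt j)$. If $\eta_s\le h/\sqrt s$, then
$\eta_s\le\Delta$ and we are done. Otherwise, let $j\ge1$ be the first index with
$\eta_j>h/\sqrt j$. Then $h/\sqrt j\le\Delta$ and $\eta_{j-1}\le\Delta$, so the inner minimum in
\eqref{eq:oracle} is at most $2\Delta$. The error is thus at most
$C\{(\eta_s\wedge\rho_*)+\Delta\}$. Since $m_{2s}\le2m_s$, we have
$\eta_s\wedge\rho_*\le R(2am_s)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the two subproblems of \citet{li} and bound the information by a Gaussian channel
argument, as in \citet{wwr}. Fano's inequality is used in the following form. If $N$ laws each
have Kullback--Leibler divergence at most $\chi$ from a common reference law, then every test
among them has average error probability at least $1-(\chi+\log2)/\log N$.

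{\bf Step 1: A packing.} Fix $j\le s$ and $\rho>0$. Take $j$ disjoint blocks of
$b=\lfloor d/j\rfloor\ge1024$ coordinates. Consider the $b^j$ vectors that have one entry
$\rho/\sqrt j$ in each block and zeros elsewhere. At most $2^jb^{j/2}$ of them differ from a given
one in at most $j/2$ blocks. Greedy selection gives $N\ge(b/4)^{j/2}$ vectors with pairwise
distances at least $\rho$. Each is $j$-sparse, with $\ell_2$ norm $\rho$ and $\ell_1$ norm
$\sqrt j\rho$. We have $b/4\ge256$ and $(b/4)^2\ge\{d/(8j)\}^2\ge2ed/j$. Hence
$\log N\ge4\log2$ and $\log N\ge m_j/4$.

{\bf Step 2: The information.} For $\beta$ in the packing, set $\gamma_k=(\beta,0)$ for
$k\in\cS$ and $\gamma_k=0$ otherwise. Under the reference law, the covariates and the domains
outside $\cS$ are unchanged. For $k\in\cS$, we let $\by_k\sim N(0,\Xi_k)$ independently of
everything else, where $\Xi_k=\sigma^2I+\rho^2A_k^*A_k^{*\top}$. Since
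$\bX_k\beta\sim N(0,\rho^2I)$, domain $k\in\cS$ contributes the divergence
\[
\frac12\Big\{\sigma^2\tr\Xi_k^{-1}+\rho^2\tr(\Xi_k^{-1}A_k^*A_k^{*\top})-n_k
+\log\det(\Xi_k/\sigma^2)\Big\}=\frac12\Phi_k(\rho).
\]
If $\rho\le\underline r_{\cS}(m_j/8)$, the total is at most $m_j/16$. Every test then errs with
probability at least $1/2$. When $0\in\cS$, every estimator of $\gamma_0$ therefore errs by at
least $\rho/2$ with probability at least $1/2$ for some $\beta$.

Apply this first with $\cS=\{0,\dots,K\}$ and $j=s$, so that all contrasts vanish. Apply it next
with $\cS=\{0\}$ and $\rho=\underline r_{\{0\}}(m_j/8)\wedge h/\sqrt j$. Then
$\|\delta_k\|_1\le h$ and $\|\delta_k\|_2\le\sigma\le\tau$. The case $\rho=0$ is trivial. This
proves (i).

{\bf Step 3: Comparison of the bounds.} Since $\log(1+x)\le x$, we have
$\log(1+x)\le\{1+\log(1+x)\}\,x/(1+x)$ for $x\ge0$. So $\Phi_k(\rho)\le\Lambda\cN_k(\rho)$ for
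$\rho\le\sigma$, where $\Lambda=1+\log(1+\max_k\|A_k^*\|^2)$. Proposition~\ref{prop:spec} now
gives
\[
\Phi_k(\rho)\le160\Lambda m\qquad\text{whenever }\rho\le\sigma\wedge r_k(m).
\]
Choose $C$ so that $\ell\ge5120a(K+1)\Lambda$. For $j\le s$ we have $eD/j\ge\ell^2$. Hence
$m_{\ell j}/8\ge\ell m_j/16\ge320a(K+1)\Lambda m_j$. It follows that
\[
\underline r_{\{0,\dots,K\}}(m_{\ell s}/8)\ge\sigma\wedge R(2am_s),\qquad
\underline r_{\{0\}}(m_{\ell j}/8)\ge\sigma\wedge r_0(am_j).
\]
As $\sqrt\ell\,h/\sqrt{\ell j}=h/\sqrt j$, this proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:random}}

{\bf Step 1: The radii.} Condition on networks for which the last conclusion of
Lemma~\ref{lem:graph} holds for all $k$. The matrix used by the algorithm is
$A_k\sqrt{n_k/\mu_k}$, or $A_k\sqrt{n_k/E_k}$ in (iii). In both cases it satisfies
\eqref{eq:ncr}, its rank is at most $n_k\wedge E_k\le2\bar n_k$, and its squared nuclear norm is
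at least $c\bar n_kn_k$. Denote it by $A_k^*$ in this step. The Cauchy--Schwarz inequality over
the nonzero singular values gives
\[
\cN_k(t)\ge\frac{t^2\|A_k^*\|_*^2}{\sigma^2\rank A_k^*+t^2\|A_k^*\|_F^2}.
\]
By Proposition~\ref{prop:spec}, there is a constant $c_3>0$ such that
$t^2g_k(t)\ge c_3\min(n_kt^2/\sigma^2,\bar n_k)$ for $t\le\sigma$. Therefore
\begin{equation}\label{eq:rk}
r_k(m)^2\le\frac{\sigma^2m}{c_3n_k}\qquad\text{if }m\le c_3\bar n_k .
\end{equation}

{\bf Step 2: Known densities.} For (ii), apply \eqref{eq:rk} to the target and to the largest
domain, which has at least $n/(K+1)$ nodes. Then use Theorem~\ref{thm:main}.

In (i), we have $\bar n_k=n_k$ and $g_k(\sigma)\ge c_3n_k/\sigma^2$. So
$r_{\rm pool}(m)^2\le\sigma^2m/\{c_3(n-n_0)\}$ if $m\le c_3(n-n_0)$. One of $n_0$ and $n-n_0$ is
at least $n/2$, and $\psi\le c\sigma$ implies $2am_s\le c_3n/2$. Thus $R(2am_s)\le C\psi$. Now fix
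$j\le s$. If $am_j\le c_3n_0$, then \eqref{eq:rk} gives $r_0(am_j)\wedge h/\sqrt j\le C\psi$.
Otherwise $\sigma^2m_j/n_0>c_3\sigma^2/a\ge\psi^2$, and the definition of $\psi$ forces
$h^2/j\le\psi^2$. Hence $U(s,h)\le C\psi$.

{\bf Step 3: Unknown densities.} Let $\theta_k=\sqrt{E_k/\mu_k}\le\sqrt2$. The data follow
\eqref{eq:model} exactly, with the filter $A_k\sqrt{n_k/E_k}$ and the coefficient
\[
\tilde\gamma_k=(\theta_k\beta_{0k},\beta_{1k})=\gamma_0+\tilde\delta_k+\zeta_k,\qquad
\zeta_k=((\theta_k-1)\beta_{00},0).
\]
Here $\tilde\delta_k$ is $\delta_k$ with its first block multiplied by $\theta_k$. We verify
\eqref{eq:pert} with $\tilde\delta_k$ and $\sqrt2h$ in place of $\delta_k$ and $h$. The
probabilities below are under the unconditional law of the graphs.

Put $W_k=\sqrt{E_k}-\sqrt{\mu_k}$, so that $\|\zeta_k\|_2^2=\|\beta_{00}\|_2^2W_k^2/\mu_k$. If
$|W_k|\ge x$, then $|E_k-\mu_k|\ge x(\sqrt{\mu_k}\vee x)$. By \eqref{eq:bern},
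$\Pp(|W_k|\ge x)\le2e^{-x^2/16}$, and so $\E\exp(W_k^2/C)\le2$. By convexity, the same
exponential bound holds for any weighted average of the $W_k^2$. We also have
$g_k(0)\le n_k/\sigma^2$. Markov's inequality shows that, with probability at least $1-D^{-2}$,
\[
\sum_kg_k(0)\|\zeta_k\|_2^2\le\frac{\|\beta_{00}\|_2^2}{\sigma^2}\sum_k\frac{n_k}{\mu_k}W_k^2
\le C\log(eD)\,\frac{\|\beta_{00}\|_2^2}{\sigma^2}\sum_k\frac{n_k}{\mu_k}.
\]
This is at most $\log(eD)$ by \eqref{eq:beta}. Next, $W_k^2\le n_k$ with probability at least
$1-2e^{-n_k/16}$, and then $\|\zeta_k\|_2\le\sigma$ by \eqref{eq:beta}. In case (i) we get
$\|\tilde\delta_k+\zeta_k\|_2\le(\sqrt2+1)\sigma\le3\tau$. In case (ii) this requirement is void.
So \eqref{eq:pert} holds, and Step 2 applies as before.

{\bf Step 4: The converse.} Under \eqref{eq:ncr}, $\Phi_k(\rho)\le2n_k\rho^2/\sigma^2$. Hence
$\underline r_{\cS}(m)^2\ge\sigma^2\min\{1,m/(2\sum_{k\in\cS}n_k)\}$, which gives
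$\underline U(s,h)\ge c(\psi\wedge\sigma)$. \qed

\subsection{Proof of Theorem~\ref{thm:hub}}

Let $t\le\sigma$ and $x=(n_kt^2/\sigma^2)^{1/\alpha}$. By \eqref{eq:zipf}, every $i\le x/C_0$
satisfies $t^2\varsigma_{ki}^2/\sigma^2\ge(x/i)^\alpha/C_0\ge1$. Using also the upper bound in
\eqref{eq:zipf}, we get
\[
\cN_k(t)\ge\frac{\lfloor x/C_0\rfloor}2,\qquad
\Phi_k(t)\le\int_0^\infty\log\{1+C_0(x/y)^\alpha\}\,dy=Cx .
\]
The second inequality gives
$\underline r_{\cS}(m)^2\ge\sigma^2\min\{1,cm^\alpha/\sum_{k\in\cS}n_k\}$, so
$\underline U(s,h)\ge c\psi_\alpha$. The first, with Proposition~\ref{prop:spec}, gives
$r_k(m)^2\le C\sigma^2m^\alpha/n_k$ for $m\ge1$, provided the right side is at most $\sigma^2$.
Applied to the largest domain, this yields $R(2am_s)\le C\psi_\alpha$. Fix $j\le s$. If the
proviso holds for $r_0(am_j)$, then $r_0(am_j)\wedge h/\sqrt j\le C\psi_\alpha$. If it fails, then
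$\sigma^2m_j^\alpha/n_0>\psi_\alpha^2$ because $\psi_\alpha\le c\sigma$, and so
$h^2/j\le\psi_\alpha^2$. Hence $U(s,h)\le C\psi_\alpha$. \qed

\section{Proof of auxiliary lemmas and the score approximation}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:hw}}

We adapt the argument of \citet{rv}. The products $\xi_i\xi_i'$ are independent and have bounded
sub-exponential norms. Bernstein's inequality \citep[Theorem 2.8.2]{vershynin} bounds the centered
diagonal sum by $C(\sqrt x\|T\|_F+x\|T\|)$ with probability at least $1-2e^{-x}$.

Let $Y$ be the off-diagonal sum, which has mean zero. Let $J$ be a uniformly random set of
indices, and let $T_J$ keep the entries of $T$ in $J\times J^c$ and be zero elsewhere. Then
$Y=4\E_J\,\xi^\top T_J\xi'$. For fixed $J$, the vectors $\xi_J$ and $\xi'_{J^c}$ are independent.
With $z$ an independent standard normal vector,
\[
\E e^{4\lambda\xi^\top T_J\xi'}\le\E e^{8\lambda^2\|T_J\xi'\|_2^2}
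=\E e^{4\lambda z^\top T_J\xi'}\le\E e^{8\lambda^2\|T_J^\top z\|_2^2}
\le e^{16\lambda^2\|T\|_F^2}
\]
whenever $32\lambda^2\|T\|^2\le1$. The last step uses $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$. By
Jensen's inequality, $\E e^{\lambda Y}$ obeys the same bound. Chernoff's method then bounds $|Y|$
as required with probability at least $1-2e^{-x}$. \qed

\subsection{Proof of Theorem~\ref{thm:rsc}}

{\bf Step 1: Matrix norms.} We suppress the argument $t$. Let $\bB_k=(B_{k0},\dots,B_{k,L-1})$ and
$\xi_k(u)=(I_L\otimes\bX_k)u$, so that $\bZ_ku=\bB_k\xi_k(u)$. With
$M_k=g^{-1}(H_k\otimes I_{n_k})\bB_k^\top\Omega_k^{-1}$,
\begin{equation}\label{eq:forms}
\langle u,F(\gamma)\rangle=\sum_{k\in\cS}\xi_k(u)^\top M_k
\{\epsilon_k+\bB_k\xi_k(\gamma_k-\gamma)\}.
\end{equation}
The definition of $\Omega_k$ gives
\[
\sigma^2M_kM_k^\top+t^2(M_k\bB_k)(M_k\bB_k)^\top=M_k\Omega_kM_k^\top
=g^{-2}(H_k\otimes I)\bB_k^\top\Omega_k^{-1}\bB_k(H_k\otimes I).
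\]
We have $\|H_k\|\le1$ and $\|\bB_k^\top\Omega_k^{-1}\bB_k\|\le t^{-2}$. So the last matrix has
operator norm at most $(gt)^{-2}$ and trace $g^{-2}\tr(H_kG_kH_k)\le Lg_k/g^2$. Consider the two
block-diagonal matrices with blocks $\sigma M_k$ and $tM_k\bB_k$, $k\in\cS$. Each has Frobenius
norm at most $\sqrt{L/g}$ and operator norm at most $1/(gt)$, and so do its submatrices.

{\bf Step 2: Fixed vectors.} Fix unit vectors $u$ and $v$, and define the bilinear form
\[
\Upsilon(u,v)=\langle u,F(\bar\gamma+v)-F(\bar\gamma)+\Gamma v\rangle .
\]
By \eqref{eq:mean}, both $\langle u,F(\bar\gamma)\rangle$ and $\Upsilon(u,v)$ have mean zero.
Split \eqref{eq:forms} according to the $L$ blocks of $u$ and of $\gamma_k-\gamma$. Each of the two
quantities becomes a centered sum of at most $L+L^2$ forms as in Lemma~\ref{lem:hw}, with one
independent pair for each node of each domain. The first member of a pair is $X_{ki}^\top u_l$,
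with sub-Gaussian scale $\nu$. The second is $\epsilon_{ki}$,
$X_{ki}^\top(\gamma_k-\bar\gamma)_{l'}$ or $X_{ki}^\top v_{l'}$, with scale $\sigma$, $6\nu t$ or
$\nu$. Let $\omega=\sqrt{x/g}+x/(gt)$. By Step 1, with probability at least $1-Ce^{-x}$,
\begin{equation}\label{eq:fixed}
|\langle u,F(\bar\gamma)\rangle|\le C\omega,\qquad|\Upsilon(u,v)|\le C\omega/t .
\end{equation}

{\bf Step 3: Uniformity.} Let $q'=2q\wedge D$. The set $\cV$ is a union of at most
$(D+2)^2\binom D{q'}\le e^{Cm_j}$ subspaces of dimension at most $q'+1$. The unit sphere of each
has a $1/4$-net with at most $9^{q'+1}$ points. Take $x=C'm_j$ with $C'$ large. Then
\eqref{eq:fixed} holds for all pairs of net points with probability at least $1-e^{-3m_j}$. The
supremum of a linear or bilinear form over unit spheres is at most twice its maximum absolute
value over such nets. Finally, $\rho^2g\ge am_j$ and $t\ge\rho$ give
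\[
\omega\le\rho\big(\sqrt{C'/a}+C'/a\big),\qquad \omega/t\le\sqrt{C'/a}+C'/a .
\]
Neither $C$ nor $C'$ depends on $a$, so \eqref{eq:rsc} holds for $a$ large enough. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}

{\bf Part 1: Thresholding.} This step is due to \citet{jain}. Let $\theta^\circ$ be $j$-sparse.
Let $J$ be the union of its support and the $q$ indices kept by $\HT_q(z)$, and let $z_J$ be $z$
restricted to $J$. If $|J|=q$, then $\HT_q(z)=z_J$. Otherwise $q<D$, so $q\ge16\kappa^2j$. In this
case $\|\HT_q(z)-z_J\|_2^2$ is the sum of the $|J|-q$ smallest values $z_i^2$, $i\in J$, while
$\|z_J-\theta^\circ\|_2^2$ is at least the sum of the $|J|-j$ smallest. The first sum is at most
$(|J|-q)/(|J|-j)\le j/q$ times the second. In both cases,
\begin{equation}\label{eq:ht}
\|\HT_q(z)-\theta^\circ\|_2\le\{1+1/(4\kappa)\}\,\|(z-\theta^\circ)_J\|_2 .
\end{equation}

{\bf Part 2: Fitting.} Put $\theta=\bar\gamma-w$, $\theta^\circ=\HT_j(\theta)$,
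$b=\tail_j(\theta)$ and $\Delta_i=\|v^i-\theta^\circ\|_2$. For $z=v^i+F(w+v^i)/c_2$,
\[
z-\theta^\circ=\Big(I-\frac\Gamma{c_2}\Big)(v^i-\theta^\circ)
+\frac{\Gamma(\theta-\theta^\circ)}{c_2}+\frac{F(w+v^i)+\Gamma(v^i-\theta)}{c_2}.
\]
The set $\cV$ contains $v^i-\theta$ and all vectors supported on $J$. By \eqref{eq:rsc},
\[
\|(z-\theta^\circ)_J\|_2\le(1-1/\kappa)\Delta_i+b+(\rho+\Delta_i+b)/(8\kappa).
\]
With \eqref{eq:ht}, this gives $\Delta_{i+1}\le\{1-1/(2\kappa)\}\Delta_i+2b+\rho/(4\kappa)$. Hence
\[
\Delta_{i_*}\le e^{-i_*/(2\kappa)}\Delta_0+4\kappa b+\rho/2 .
\]
Next, \eqref{eq:rsc} with $u=\theta^\circ$ and $v=-\theta$ gives
$\frac78\Delta_0\le\|F(w)\|_2/c_1+\kappa b+(\rho+b)/8$. By the choice of $i_*$,
$e^{-i_*/(2\kappa)}\Delta_0\le\frac97(\rho+\kappa b)$. Therefore
$\|\Fit(w)-\bar\gamma\|_2\le\Delta_{i_*}+b\le2\rho+7\kappa b$.

{\bf Part 3: Selection.} For candidates $x$ and $x'$, both $x-\bar\gamma$ and $x'-x$ belong to
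$\cV$. Let $x^*$ be a candidate closest to $\bar\gamma$, and now let $b$ be its distance from
$\bar\gamma$. Let $\hat x$ be the selected candidate, and suppose that
$\Delta=\|\hat x-x^*\|_2>0$. Use \eqref{eq:rsc} twice, taking $x'=x^*$ for the first inequality:
\[
c_1\Delta-c_2b-\frac{c_1}8(\rho+b+\Delta)\le\phi(\hat x)\le\phi(x^*)
\le c_2b+\frac{c_1}8(\rho+b).
\]
Thus $\Delta\le(18\kappa b+2\rho)/7$, and $\Delta+b\le4\kappa b+\rho/3$. \qed

\subsection{Proof of Lemma~\ref{lem:lepski}}

Let $j_1\ge j_0$ be the largest index with $\lambda_{j_1}\le\lambda_{j_0}\vee b$. For $i>j_1$ we
have $\lambda_i>b$, so $\|x_{j_1}-x_i\|_2\le\lambda_{j_1}+\lambda_i+2b\le4\lambda_i$. The chosen
index is therefore at most $j_1$, and the chosen vector is within $4\lambda_{j_1}$ of $x_{j_1}$.
Its distance from $x$ is at most $5\lambda_{j_1}+b$. \qed

\subsection{Proof of Lemma~\ref{lem:graph}}

We drop the index $k$.

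{\bf Step 1: Concentration.} Flipping one of the independent edge variables changes $f$ by at most
$2$. Reveal these variables one at a time. The Doob martingale increment for a variable
$\xi\sim\mathrm{Ber}(p)$ is $b(\xi-p)$, where $|b|\le2$ and $b$ depends only on the past. Since
$e^y\le1+y+y^2$ for $|y|\le1$, we get $\E e^{\lambda(f-\E f)}\le e^{4\lambda^2\mu}$ for
$|\lambda|\le1/2$. Chernoff's method gives \eqref{eq:bern}.

{\bf Step 2: Expected nuclear norm.} We use a fourth-moment bound of the kind known for graph
energy \citep{rada}. Let $A'$ be an independent copy of $A$, and let $Y$ be the $V\times V$
submatrix of $A-A'$. Then $\E\|Y\|_*\le2\E\|A\|_*$ and $2\mu/C_0\le\E\|Y\|_F^2\le2\mu$. Expand
\[
\tr(YY^\top)^2=\sum_{i,i',l,l'}Y_{il}Y_{i'l}Y_{i'l'}Y_{il'}.
\]
A term with $i\ne i'$ and $l\ne l'$ either contains a diagonal entry, which is zero, or is a
product of four independent centered variables. Hence
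\[
\E\tr(YY^\top)^2\le\sum_i\E\Big(\sum_lY_{il}^2\Big)^2+\sum_l\E\Big(\sum_iY_{il}^2\Big)^2 .
\]
Each inner sum is a sum of independent Bernoulli variables. Its mean $b$ is at most
$2C_0\mu/\bar n$, because $1\vee\mu/n=\mu/\bar n$. Its second moment is at most
$b+b^2\le3C_0b\mu/\bar n$. Summing gives $\E\tr(YY^\top)^2\le12C_0\mu^2/\bar n$. H\"older's
inequality, applied to the singular values and the expectation together, gives
\[
\E\|Y\|_F^2\le(\E\|Y\|_*)^{2/3}\{\E\tr(YY^\top)^2\}^{1/3}.
\]
Therefore $\E\|A\|_*\ge c\sqrt{\bar n\mu}$. To finish, apply \eqref{eq:bern} to $\|A\|_*$ with
$u=\E\|A\|_*/2$, and to the edge count with $u=\mu/2$. \qed

\subsection{Proof of Proposition~\ref{prop:spec}}

By rescaling $t$, we may take $\sigma=1$. Drop the index $k$, so that $n$ now denotes $n_k$, and
write $A$ for $A_k^*$. Put $Q=(I+t^2AA^\top)^{-1}$ and $\mathcal I(t)=\tr(A^\top QA)$. Then
$\cN(t)=t^2\mathcal I(t)=\tr(I-Q)$ and $\mathcal I(t)\le2n$. For $t\le1$ we have
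$Q/2\preceq\Omega(t)^{-1}\preceq Q$. Thus $G'/2\preceq G(t)\preceq G'$, where
\[
G'=\begin{pmatrix}\mathcal I(t)&\tr(QA)\\ \tr(QA)&\tr Q\end{pmatrix}.
\]
This gives the upper bound $g(t)\le\mathcal I(t)$.

For the lower bound, first let $t\le1/4$. Then $\tr Q=n-t^2\mathcal I(t)\ge7n/8$. Since
$\tr A=0$ and $\|I-Q\|_F^2\le\tr(I-Q)$,
\[
\{\tr(QA)\}^2=[\tr\{(I-Q)A\}]^2\le2nt^2\mathcal I(t)\le\tfrac17\,\mathcal I(t)\tr Q .
\]
So $G'$ dominates half of its diagonal part. As $\tr Q\ge7\mathcal I(t)/16$, we get
$g(t)\ge7\mathcal I(t)/64\ge\mathcal I(t)/10$. For general $t\le1$, monotonicity gives
$g(t)\ge g(t/4)/16\ge\mathcal I(t/4)/160\ge\mathcal I(t)/160$. \qed

\end{document}
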